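# betINF: Exactly Instance-Optimal Best-of-Both-Worlds Algorithm for Parameter-Free Heavy-Tailed MABs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Heavy-Tailed Multi-Armed Bandits (HTMAB) with unknown tail parameters $(\alpha,\sigma)$, in an environment that may be stochastic or adversarial. Chen, Huang, Dai and Huang (2025) gave the first near-optimal Best-of-Both-Worlds (BoBW) algorithm for this problem. Under their assumptions, we present an anytime algorithm, `betINF`, whose stochastic regret is asymptotically optimal *including the leading constant* on every instance with a positive optimal mean. Only first moments are needed for this. The same algorithm has finite-time stochastic regret $\mathcal O(\sum_{i\ne i^*}(\sigma^\alpha/\Delta_i)^{1/(\alpha-1)}\log T)$ and adversarial regret $\mathcal O(\sigma(K\log T)^{1-1/\alpha}T^{1/\alpha})$, which improves both of their bounds. In both environments it adapts to each arm's own tail and needs only a first moment from the optimal arm. The results extend to a relaxed tail assumption that is necessary, up to its constant, when the optimal mean is non-negative. The algorithm combines betting on skipped losses with a market-clearing price, and the analysis identifies the optimal constant by duality.

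## 1 Introduction

In the HTMAB problem of Bubeck et al. (2013), losses satisfy only $\mathbb E|\ell|^\alpha\le\sigma^\alpha$ for some $\alpha\in(1,2]$. An algorithm is *Parameter-Free* if it uses neither $\alpha$ nor $\sigma$. It is *BoBW* if it has logarithmic stochastic regret and near-minimax adversarial regret without being told which environment it faces.

The algorithm `uniINF` of Chen et al. (2025) has both properties when the optimal arm is truncated non-negative. Their paper leaves open whether its logarithmic factors, its dependence on the smallest gap, and its tail assumption can be improved.

Even the ideal moment bound describes only the hardest distributions with given $(\alpha,\sigma,\Delta_i)$. On a particular instance it can be loose by an arbitrarily large factor. The sharper benchmark is the information bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996), so we ask:

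***Can a Parameter-Free BoBW algorithm attain the exact optimal constant on each heavy-tailed instance?***

There are three obstacles: *i)* the tail assumption imposes infinitely many constraints, so the constant has no evident finite-dimensional formula; *ii)* self-bounding analyses of Follow-the-Regularized-Leader lose constant factors; and *iii)* a shared learning rate makes every arm pay for the heaviest tail.

**Our contribution.** The answer is yes.

- We design `betINF` and prove that its stochastic regret matches the information bound exactly (Theorems 4 and 5). To our knowledge, this was not known under truncated non-negativity even for purely stochastic algorithms.
- We improve both finite-time bounds of `uniINF`. Each sub-optimal arm may have its own unknown $(\alpha_i,\sigma_i)$, also in adversarial environments, and the optimal arm enters only through its first moment.
- We prove these results for a family of tail assumptions indexed by $\gamma\ge0$, where $\gamma=0$ is the assumption of Chen et al. For non-negative optimal means, such an assumption is also necessary (Proposition 11).

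**Table 1.** Guarantees under truncated non-negativity. Here $H=\sum_{i\neq i^*}(\sigma^\alpha/\Delta_i)^{1/(\alpha-1)}$ and $M=\sigma K^{1-1/\alpha}T^{1/\alpha}$.

| Algorithm | $(\alpha,\sigma)$-free? | Stochastic | Exact constant proved? | Adversarial |
|---|---|---|---|---|
| `HTINF` (Huang et al., 2022) | no | $\mathcal O(H\log T)$ | no | $\mathcal O(M)$ |
| `AdaTINF` (Huang et al., 2022) | yes | — | no | $\mathcal O(M)$ |
| `AdaR-UCB` (Genalti et al., 2024) | yes | $\mathcal O(H\log T)$ | no | — |
| `VT-UCB` (Do and Nguyen, 2026) | yes | $\mathcal O(H\log T)$ | no | — |
| `uniINF` (Chen et al., 2025) | yes | $\mathcal O\big(K(\frac{\sigma^\alpha}{\Delta_{\min}})^{\frac1{\alpha-1}}\log T\log\frac{\sigma^\alpha}{\Delta_{\min}}\big)$ | no | $\mathcal O(M\log^{2-1/\alpha}T)$ |
| `betINF` (this paper) | yes | $\mathcal O(H\log T)$ | **yes** | $\mathcal O(M\log^{1-1/\alpha}T)$ |

## 2 Related Work

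**Heavy-Tailed Multi-Armed Bandits.** Exact constants are known for stochastic problems with a given moment bound (Agrawal et al., 2021). They are also known for losses with a given lower endpoint, under an exponential moment condition (Honda and Takemura, 2015). Both results rest on dual formulas for a minimal KL divergence, and Theorem 9 is the analogue for our classes. Larsson et al. (2025) develop such duality for general tests.

**Best-of-Both-Worlds Algorithms.** This goal originates with Bubeck and Slivkins (2012). For bounded losses, Zimmert and Seldin (2021) obtain optimal orders, and Ito et al. (2022) come within about a factor of two of a variance-dependent lower bound. Huang et al. (2022) and Cheng et al. (2024) obtain near-optimal heavy-tailed guarantees with known parameters.

**Parameter-Free HTMABs.** Without a tail assumption, the known-parameter rates are unattainable (Genalti et al., 2024; Genalti and Metelli, 2026). Do and Nguyen (2026) characterize adaptation in stochastic environments through "visibility" conditions. In that setting they already obtain arm-specific rates and logarithmic regret under first moments. They leave the sharp constant for their classes open. Our Assumption 1 is a linear relative of their conditions, and Proposition 11 uses their conditioning argument.

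**Betting.** Our wealth processes come from Kelly (1956) and from testing by betting (Waudby-Smith and Ramdas, 2024). Mixing multiplicative updates over learning rates follows Koolen and van Erven (2015). Sampling an arm with probability roughly inverse to its wealth resembles MED (Honda and Takemura, 2011) and the log-barrier update (Foster et al., 2016).

## 3 Preliminaries: Heavy-Tailed Multi-Armed Bandits

**Notations.** For a measure $\nu$ on $\mathbb R$, write $\nu[f]=\int f\,d\nu$. The mean of a law $\nu$ is $\mu(\nu)$, and $\delta_y$ is the point mass at $y$. Constants in $\mathcal O$ may depend on $\alpha$.

There are $K\ge2$ arms. Given the history $\mathcal F_{t-1}$, the loss $\ell_{t,i}$ has law $\nu_{t,i}$ and mean $\mu_{t,i}$. The player independently draws an arm $i_t$ and observes $\ell_{t,i_t}$. An *adversarial* environment may choose $\nu_{t,i}$ as a function of $t$ and the history. A *stochastic* one has $\nu_{t,i}=\nu_i$. The regret is
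$$\mathcal R_T=\max_i\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,i}),$$
and an arm attaining the maximum is called optimal. Let $N_i$ be the expected number of pulls of arm $i$ in $T$ rounds.

Throughout, $\nu_{t,i}[|y|]\le a_i$ for unknown finite constants $a_i$, and $a=\sum_ia_i$. Arm $i$ is *$(\alpha_i,\sigma_i)$-heavy-tailed* if $\nu_{t,i}[|y|^{\alpha_i}]\le\sigma_i^{\alpha_i}$ for all $t$, where $\alpha_i\in(1,2]$ and $\sigma_i>0$.

For $\gamma\ge0$, let $\mathcal P_\gamma$ consist of the laws of integrable variables $X$ such that
$$\mathbb E\big[X\mathbf 1\{|X|>r\}\big]\ge-\frac\gamma r\,\mathbb E\min(X^2,r^2)\qquad\text{for all }r>0 .$$
Letting $r\to0$ shows that these laws have non-negative means.

**Assumption 1 (Relaxed Truncated Non-Negativity).** Some optimal arm $i^*$ has $\nu_{t,i^*}\in\mathcal P_\gamma$ for all $t$.

The case $\gamma=0$ is exactly the assumption of Huang et al. (2022) and Chen et al. (2025). The number $\gamma$ specifies the model and is given to the algorithm. Appendix A discusses this assumption.

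**Assumption 2 (Unique Best Arm).** In stochastic environments, with $\mu^*=\mu(\nu_{i^*})$, the gap $\Delta_i=\mu(\nu_i)-\mu^*$ is positive for all $i\ne i^*$.

Chen et al. make this assumption too. The optimal constant is expressed through
$$\mathcal K(\nu,m)=\inf\{\mathrm{KL}(\nu\|Q):Q\in\mathcal P_\gamma,\ \mu(Q)<m\}.$$

## 4 The BoBW HTMAB Algorithm `betINF`

Each arm holds accounts that bet on its losses exceeding a common price. A bad arm becomes wealthy, and wealthy arms are rarely pulled. We describe the three components and then state the algorithm.

### 4.1 Bets on Skipped Losses

Put $g_0=0$ and, for $r>0$,
$$g_r(y)=y\,\mathbf 1\{|y|\le r\}-\gamma\min(y^2/r,\ r).$$
Then $\nu\in\mathcal P_\gamma$ if and only if $\nu[g_r]\le\mu(\nu)$ for all $r\ge0$.

A *bet* is a triple $\beta=(S,h,c)$, where $h$ is a finite convex combination of functions $g_r$, $c\ge0$, and $c+\sup|h|<S$. We call $S=S_\beta$ its scale. Its payoff and its value under a law $\nu$ are
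$$e_\beta(y)=1+\frac{h(y)-c}{S},\qquad G_\beta(\nu)=c+S\,\nu[\log e_\beta].$$
The payoff is at most $2$ and is bounded away from $0$. Moreover,
$$h(y)\le|y|,\qquad\text{and}\qquad\nu[h]\le\mu(\nu)\ \text{ for }\nu\in\mathcal P_\gamma.\tag{1}$$

Let $\Gamma=2(1+\gamma)$ and $\beta_1=(\Gamma,g_1,0)$. Let $\beta_2,\beta_3,\dots$ enumerate all bets for which $S$, $c$, the thresholds $r$ and the mixture weights are rational. We call $\beta_1,\beta_2,\dots$ the *listed* bets.

### 4.2 Scale-Adaptive Accounts

An *account* is a pair $j=(n,k)$ with $n\ge1$ and $k\in\mathbb Z$. If $\beta_n=(S,h,c)$, the account uses the bet
$$(S_j,h_j,c_j)=\big(2^kS,\ 2^kh(\cdot/2^k),\ 2^kc\big).$$
This is a bet because $\theta g_r(\cdot/\theta)=g_{\theta r}$ for $\theta>0$. Write $e_j$ and $G_j$ for its payoff and value. An account is opened only after the arm's cumulative absolute loss has reached its scale, so no prior scale is needed.

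### 4.3 Market-Clearing Price

Each arm demands a sampling probability that is non-decreasing in the price. The price is raised until the demands fill the simplex.

> **Algorithm 1: `betINF`.** For $t=1,2,\dots$:
>
> 1. For each arm $i$, let $A_{t,i}=\sum_{s<t}|\ell_{s,i}|\mathbf 1\{i_s=i\}$. Open every unopened account $j=(n,k)$ of that arm with $n\le t$ and $t^{-3}A_{t,i}\le S_j\le A_{t,i}$. Give it wealth $W^j_{t,i}=t^{-4}$. Accounts never close.
> 2. For $m\ge0$, let $q_{t,i}(m)$ be the solution $x\in(0,1]$ of
> $$F_{t,i}(x,m):=x+\sum_{j\text{ open}}\frac{x\,W^j_{t,i}}{1+x(m-c_j)/S_j}=1.$$
> 3. Set $m_t=\min\{m\ge0:\sum_iq_{t,i}(m)\ge1\}$ and $x_{t,i}=q_{t,i}(m_t)/\sum_{i'}q_{t,i'}(m_t)$.
> 4. Draw $i_t\sim x_t$ and observe $\ell_{t,i_t}$.
> 5. For every arm $i$ and each of its open accounts $j$, set
> $$V^j_{t,i}=\frac{W^j_{t,i}}{1+x_{t,i}(m_t-c_j)/S_j},\qquad W^j_{t+1,i}=V^j_{t,i}\;e_j(\ell_{t,i})^{\mathbf 1\{i_t=i\}}.$$

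An arm opens at most $t(1+3\log_2t)$ accounts in round $t$, so all sums are finite. Steps 2 and 3 are monotone one-dimensional equations.

**Lemma 3 (Market Clearing).** *The algorithm is well defined and each $m_t$ is integrable. For every arm,*
$$x_{t,i}\sum_jV^j_{t,i}\le1-x_{t,i},\quad\text{with equality if }m_t>0.\tag2$$
*For every open account,*
$$S_j\,\mathbb E\big[W^j_{t+1,i}-W^j_{t,i}\mid\mathcal F_{t-1}\big]=x_{t,i}V^j_{t,i}\big(\nu_{t,i}[h_j]-m_t\big).\tag3$$

## 5 Main Results

**Theorem 4 (Main Guarantee).** *Let Assumption 1 hold, and put $L=5\log T+2$. Then `betINF` satisfies the following.*

*(i) **Adversarial environments.** If each arm $i\ne i^*$ is $(\alpha_i,\sigma_i)$-heavy-tailed, then*
$$\mathcal R_T\le a+3\Gamma\sum_{i\ne i^*}\sigma_iN_i^{1/\alpha_i}L^{1-1/\alpha_i}.$$
*If all arms are $(\alpha,\sigma)$-heavy-tailed, then $\mathcal R_T\le4\Gamma\sigma(KL)^{1-1/\alpha}T^{1/\alpha}$.*

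*(ii) **Stochastic environments, finite time.** If Assumption 2 holds and each arm $i\ne i^*$ is $(\alpha_i,\sigma_i)$-heavy-tailed, then*
$$\mathcal R_T\le2a+4L\sum_{i\ne i^*}\left(\frac{2(\Gamma\sigma_i)^{\alpha_i}}{\Delta_i}\right)^{\frac1{\alpha_i-1}}.$$

*(iii) **Stochastic environments, exact constant.** Under Assumption 2, with only first moments, $\mathcal R_T/\log T$ is bounded as $T\to\infty$. If also $\mu^*>0$, then*
$$\lim_{T\to\infty}\frac{\mathcal R_T}{\log T}=\sum_{i\ne i^*}\frac{\Delta_i}{\mathcal K(\nu_i,\mu^*)}.$$

For $p\in[1,2]$, let $\mathcal E_p$ be the set of stochastic instances that have finite $p$-th moments and satisfy Assumptions 1 and 2. An algorithm is *consistent* on an instance if $\mathcal R_T=o(T^\epsilon)$ for every $\epsilon>0$.

**Theorem 5 (Matching Lower Bound).** *Consider an algorithm, possibly knowing $p$ and $T$, that is consistent on all of $\mathcal E_p$. On every instance in $\mathcal E_p$ with $\mu^*>0$, and for every $i\ne i^*$,*
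$$\liminf_{T\to\infty}\frac{N_i}{\log T}\ge\frac1{\mathcal K(\nu_i,\mu^*)}.$$

Thus knowing $\alpha$, or knowing that the environment is stochastic, would not improve the constant in (iii).

In the setting of Chen et al. (2025), we have $\Gamma=2$ and $\Delta_i\le\sigma$, and we may take $a=K\sigma$. Parts (i) and (ii) then give the last row of Table 1. Three examples with $\gamma=0$ show the further gains.

- **Unbounded gain over moment bounds.** Take constant losses $1$ and $1+\Delta$ with $\Delta\le1$. Then $H\ge1/\Delta$ for every $\alpha$. Theorem 9 below, applied to $(S,g_{1+\Delta},1)$ with $S\downarrow2+\Delta$, gives $\Delta/\mathcal K\le2+2\Delta$.
- **The Gaussian constant.** Fix $\nu$ with positive mean and variance $v\in(0,\infty)$, and let $\Delta=\mu(\nu)-\mu^*\downarrow0$. For $\beta=(S,g_{S/2},\mu^*)$ with $S=v/\Delta$, Taylor expansion and dominated convergence give $S^2\nu[\log e_\beta]\to v/2$. Hence $\Delta/\mathcal K\le(2+o(1))v/\Delta$, the constant for Gaussian losses of known variance.
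- **A very heavy optimal arm.** If the sub-optimal arms have second moments at most $\sigma^2$, the adversarial regret is $\mathcal O(a+\sigma\sqrt{KT\log T})$. This holds even if the optimal arm has no moment above the first.

### 5.1 Regret Decomposition

Fix one account $j(i)$ for each $i\ne i^*$. Since $\sum_{i\ne i^*}x_{t,i}=1-x_{t,i^*}$,
$$
\begin{aligned}
\mathcal R_T={}&\underbrace{\mathbb E\sum_{t\le T}(1-x_{t,i^*})(m_t-\mu_{t,i^*})}_{\text{I. Price term}}+\sum_{i\ne i^*}\underbrace{\mathbb E\sum_{t\le T}x_{t,i}\big(G_{j(i)}(\nu_{t,i})-m_t\big)}_{\text{II. Wealth terms}}\\
&+\sum_{i\ne i^*}\underbrace{\mathbb E\sum_{t\le T}x_{t,i}\big(\mu_{t,i}-G_{j(i)}(\nu_{t,i})\big)}_{\text{III. Bias terms}}.
\end{aligned}\tag4
$$
The accounts $j(i)$ are chosen only in the analysis. We bound the three terms in turn, with proofs in Appendices B and C.

### 5.2 Analyzing the Price Term

A price above the optimal mean drains the optimal arm's accounts. They cannot lose more than was deposited in them.

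**Lemma 6 (Price Bound).** *Under Assumption 1, the price term is at most $a_{i^*}$.*

### 5.3 Analyzing Wealth Terms

A wealth term is controlled by the logarithmic growth of one account, whose expected wealth grows at most linearly.

**Lemma 7 (Wealth Bound).** *Let $\tau\le\infty$ be the round in which arm $i$ opens account $j=(n,k)$. Then*
$$\mathbb E\sum_{t\le T}x_{t,i}\big(G_j(\nu_{t,i})-m_t\big)\le a_i+S_j\Big(\log T+4\,\mathbb E\big[\mathbf 1\{\tau\le T\}\log\tau\big]+n+1\Big).$$
*The factor multiplying $S_j$ is at most $L$ when $n=1$. For a fixed environment and account, it is $(1+o(1))\log T$.*

### 5.4 Analyzing Bias Terms

Define $\operatorname{bias}(\nu,s)=\nu[\min(\Gamma|y|,\Gamma^2y^2/s)]$. For integrable $\nu$, it decreases to $0$ as $s\to\infty$. It is at most $(\Gamma\sigma)^\alpha s^{1-\alpha}$ whenever $\nu[|y|^\alpha]\le\sigma^\alpha$.

**Lemma 8 (Bias Bound).** *For $j=(1,k)$ and every integrable $\nu$, we have $\mu(\nu)-G_j(\nu)\le\operatorname{bias}(\nu,S_j)$.*

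Parts (i) and (ii) of Theorem 4 follow by choosing a scale for each arm.

### 5.5 Identifying the Exact Constant

For part (iii), we use the value of the best bet instead of bounding its bias.

**Theorem 9 (Dual Formula).** *For integrable $\nu$ and $m>0$,*
$$\mathcal K(\nu,m)=\sup_\beta\frac{G_\beta(\nu)-m}{S_\beta}\le\log2,$$
*whether the supremum is over all bets or only the listed ones. If $\nu$ has a finite $p$-th moment, $p\in[1,2]$, restricting the infimum in $\mathcal K$ to laws with a finite $p$-th moment does not change it.*

Lemmas 6 and 7 then bound only a weighted sum of the counts $N_i$. However, Theorem 5 applies to `betINF` itself and bounds every count from below. The two bounds meet, which determines each count. Appendix D proves Theorems 9 and 5, and Appendix E proves Theorem 4.

## 6 Conclusion

Under truncated non-negativity, adapting to an unknown moment order and resisting an adversary cost nothing in the leading stochastic constant.

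Several limitations remain. The adversarial bound exceeds the minimax rate by a factor $(\log T)^{1-1/\alpha}$, which the purely adversarial `AdaTINF` avoids. We retain the unique best arm assumption. The exact constant is proved for $\mu^*>0$ and without a convergence rate; at $\mu^*=0$ we prove logarithmic regret only. Finally, an arm may hold $\mathcal O(t^2\log t)$ accounts in round $t$.

# Supplementary Materials

## A Discussions on Assumption 1

The relaxation is strict: the law $\frac34\delta_1+\frac14\delta_{-2}$ lies in $\mathcal P_1$ but not in $\mathcal P_0$. To show that some such assumption is needed, we use a standard change of measure.

**Lemma 10.** *Suppose arm $i$ is sub-optimal in a stochastic instance and becomes uniquely optimal when $\nu_i$ is replaced by $Q$. If an algorithm is consistent on both instances, then $\liminf_TN_i/\log T\ge1/\mathrm{KL}(\nu_i\|Q)$ on the first.*

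*Proof.* Let $N_i'$ be the expected count on the second instance, and let $\mathrm{kl}$ be the Bernoulli divergence. Garivier et al. (2019) show that $N_i\,\mathrm{KL}(\nu_i\|Q)\ge\mathrm{kl}(\mathbb EZ,\mathbb E'Z)$ for every $[0,1]$-valued function $Z$ of the history. Taking $Z$ to be the fraction of pulls of arm $i$ gives
$$N_i\,\mathrm{KL}(\nu_i\|Q)\ge\Big(1-\frac{N_i}T\Big)\log\frac T{T-N_i'}-\log2 .$$
Both $N_i$ and $T-N_i'$ are $o(T^\epsilon)$ for every $\epsilon>0$, and the claim follows. ∎

**Proposition 11 (Necessity).** *Let $\mathcal D$ be a set of integrable laws with non-negative means that contains $\delta_m$ for all $m>0$. Suppose an algorithm is consistent on every two-armed instance whose unique best arm has its law in $\mathcal D$. Suppose also that $\limsup_T\mathcal R_T/\log T\le C\sigma^2/\Delta$ on each such instance with gap $\Delta$ and second moments at most $\sigma^2$. Then $\mathcal D\subseteq\mathcal P_{\sqrt C/2}$.*

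*Proof.* We follow the conditioning argument of Do and Nguyen (2026). Fix $Q\in\mathcal D$ and $r>0$, and put
$$\pi=Q(|y|>r),\qquad v=Q[y^2\mathbf 1\{|y|\le r\}],\qquad b=-Q[y\mathbf 1\{|y|>r\}].$$
We may assume $b>0$. Then $0<\pi<1$, because $\mu(Q)\ge0$.

Let $\nu$ be $Q$ conditioned on $[-r,r]$. Its second moment is $v/(1-\pi)$, and
$$\mu(\nu)\ge\mu(Q)+\frac b{1-\pi},\qquad\mathrm{KL}(\nu\|Q)\le\frac\pi{1-\pi}.$$
For $\mu(Q)<m<\mu(\nu)$, apply Lemma 10 to $(\delta_m,\nu)$ and $(\delta_m,Q)$. Since $m^2\le v/(1-\pi)$, we obtain $(\mu(\nu)-m)^2\le Cv\pi/(1-\pi)^2$. Letting $m\downarrow\mu(Q)$ gives
$$b\le\sqrt{Cv\pi}\le\frac{\sqrt C}2\Big(\frac vr+r\pi\Big)=\frac{\sqrt C}{2r}\,Q[\min(y^2,r^2)].\qquad∎$$

## B Price Term: Proofs of Lemmas 3 and 6

Let $\Phi_{t,i}=\sum_jS_jW^j_{t,i}$, summed over the accounts open after Step 1 of round $t$.

### B.1 Market Clearing: Proof of Lemma 3

For $x\in[0,1]$ and $m\ge0$, each denominator in $F_{t,i}$ is at least $1-c_j/S_j>0$. So $F_{t,i}$ is continuous, strictly increasing in $x$, and non-increasing in $m$. Also $F_{t,i}(0,m)=0$, $F_{t,i}(1,m)\ge1$, and $F_{t,i}(x,m)\to x$ as $m\to\infty$. Hence $q_{t,i}$ is well defined, continuous and non-decreasing, and it tends to $1$. Since $K\ge2$, the price $m_t$ exists.

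We have $x_{t,i}\le q_{t,i}(m_t)$. If $m_t>0$, continuity gives $\sum_iq_{t,i}(m_t)=1$, so equality holds. As $F_{t,i}(x_{t,i},m_t)=x_{t,i}+x_{t,i}\sum_jV^j_{t,i}$, this proves (2).

Step 5 gives
$$S_j(V^j_{t,i}-W^j_{t,i})=x_{t,i}V^j_{t,i}(c_j-m_t),\tag5$$
$$S_j\,\mathbb E[W^j_{t+1,i}-V^j_{t,i}\mid\mathcal F_{t-1}]=x_{t,i}V^j_{t,i}(\nu_{t,i}[h_j]-c_j).$$
Their sum is (3).

It remains to check integrability. One round multiplies the wealth of $j=(n,k)$ by at most $2/(1-c_j/S_j)$, a number that depends only on $n$. So an arm's total wealth in round $t$ has a deterministic bound. Open scales are at most $A_{t,i}$, hence $\Phi_{t,i}$ is integrable. By (2), (5) and $c_j<S_j$,
$$(1-x_{t,i})m_t=\sum_j\Big(S_j(W^j_{t,i}-V^j_{t,i})+x_{t,i}V^j_{t,i}c_j\Big)\le\Phi_{t,i}.$$
Summing over the arms gives $(K-1)m_t\le\sum_i\Phi_{t,i}$. ∎

### B.2 Price Bound: Proof of Lemma 6

Drop the index $i^*$. Let $D_t$ be the part of $\Phi_t$ due to accounts opened in round $t$. By (3) and (1),
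$$\mathbb E[\Phi_{t+1}-D_{t+1}-\Phi_t\mid\mathcal F_{t-1}]\le\Big(x_t\sum_jV_t^j\Big)(\mu_t-m_t)\le(1-x_t)(\mu_t-m_t).$$
If $m_t>0$, the last step is the equality in (2). If $m_t=0$, it follows from (2) and $\mu_t\ge0$.

Since $\Phi_1=0$ and $\Phi_{T+1}\ge0$, summing over $t$ bounds the price term by $\sum_{t\le T+1}\mathbb ED_t$. For each $n\le t$, the scales opened in round $t$ belong to a geometric sequence of ratio $2$ and are at most $A_t$. Thus $D_t\le t\cdot2A_t\cdot t^{-4}$. The lemma follows from $\mathbb EA_t\le(t-1)a_{i^*}$ and
$$\sum_{t\ge1}\frac{t-1}{t^3}=\zeta(2)-\zeta(3)<\frac12.\qquad∎$$

## C Wealth and Bias Terms: Proofs of Lemmas 7 and 8

### C.1 Wealth Bound: Proof of Lemma 7

Drop the indices $i$ and $j$ where possible. Let $Y_t=x_t(G(\nu_t)-m_t)/S$, and note that $\{\tau\le t\}\in\mathcal F_{t-1}$.

**Before opening.** We have $\log e(y)+c/S\le h(y)/S\le\min(1,|y|/S)$, and $m_t\ge0$. Therefore
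$$\mathbb E\sum_{t\le T,\ t<\tau}Y_t\le\mathbb E\sum_{t\le T,\ t<\tau}\mathbf 1\{i_t=i\}\min(1,|\ell_{t,i}|/S).$$
Every round $t<\tau$ falls into at least one of three groups.

- Rounds with $t<n$ contribute at most $n-1$.
- Rounds with $A_t<S$ contribute at most $2$. The pulls before the last one have total absolute loss below $S$, and the last contributes at most $1$.
- Rounds with $A_t>St^3$ contribute at most $\sum_t(t-1)a_i/(St^3)\le a_i/S$ in expectation, by Markov's inequality.

The total is at most $n+1+a_i/S$.

**After opening.** For $t\ge\tau$, Step 5 and $\log(1+u)\le u$ give
$$\log W_{t+1}-\log W_t\ge\mathbf 1\{i_t=i\}\log e(\ell_{t,i})-x_t(m_t-c)/S .$$
The right side is integrable and has conditional mean $Y_t$. Since $W_\tau=\tau^{-4}$,
$$\mathbb E\sum_{\tau\le t\le T}Y_t\le\mathbb E\big[\mathbf 1\{\tau\le T\}(\log W_{T+1}+4\log\tau)\big].$$

By (3), $\nu_t[h]<S$ and (2), we have $\mathbb E[W_{t+1}-W_t\mid\mathcal F_{t-1}]\le x_tV_t\le1$. Also $\tau\ge2$, because $A_1=0$. So for each possible value $s\le T$ of $\tau$,
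$$\mathbb E[W_{T+1}\mid\tau=s]\le s^{-4}+T+1-s\le T.$$
Jensen's inequality gives $\mathbb E[\mathbf 1\{\tau\le T\}\log W_{T+1}]\le\log T$. Adding the two parts and multiplying by $S$ proves the stated inequality.

Finally, the algorithm does not depend on $T$. For $T\ge2$, the variable $\mathbf 1\{\tau\le T\}\log\tau/\log T$ lies in $[0,1]$ and tends to $0$ on every sample path. This gives the bound $L$ for $n=1$ and, by dominated convergence, the asymptotic claim. ∎

### C.2 Bias Bound: Proof of Lemma 8

The bet is $(S,g_r,0)$ with $r=2^k$ and $S=\Gamma r$, so $|g_r|\le S/2$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$y-S\log(1+g_r(y)/S)\le y-g_r(y)+g_r(y)^2/S.$$
For $|y|\le r$, we have $|g_r(y)|\le(1+\gamma)|y|$, so the right side is at most $(\gamma+\frac{1+\gamma}2)y^2/r\le\Gamma y^2/r$. For $|y|>r$, it equals $y+\gamma r+\gamma^2r/\Gamma\le\Gamma|y|$. In both cases it is at most $\min(\Gamma|y|,\Gamma^2y^2/S)$. Integrating against $\nu$ finishes the proof. ∎

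## D Exact Constant: Proofs of Theorems 9 and 5

### D.1 Dual Formula: Proof of Theorem 9

For any bet $\beta=(S,h,c)$,
$$\frac{G_\beta(\nu)-m}S=\nu[\log e_\beta]+\frac{c-m}S.$$
If $Q\in\mathcal P_\gamma$ and $\mu(Q)<m$, the variational inequality for KL divergence and (1) give
$$\nu[\log e_\beta]\le\mathrm{KL}(\nu\|Q)+\log Q[e_\beta]\le\mathrm{KL}(\nu\|Q)+\frac{m-c}S.$$
So the supremum over all bets is at most $\mathcal K(\nu,m)$.

Now let $\nu$ have a finite $p$-th moment, where $p=1$ is allowed. Let $\kappa\ge\mathcal K(\nu,m)$ be the infimum restricted to laws with a finite $p$-th moment. Let $\bar\nu$ be the equal mixture of $\nu$ and its reflection about $0$. It lies in $\mathcal P_\gamma$ and has mean $0$, so $\kappa\le\log2$.

It remains to show that the supremum over listed bets is at least $\kappa$. If $\kappa=0$, use $(S,0,0)$ with $S\to\infty$. So assume $\kappa>0$.

Let $\mathcal Q$ be the convex set of laws $Q$ with a finite $p$-th moment and $\mathrm{KL}(\nu\|Q)<\infty$. Define the convex function $J(Q)=\sup_{r\ge0}Q[g_r]$. Then $J(\bar\nu)=0$ and $\mu(Q)\le J(Q)\le Q[|y|]$, where the lower bound follows by letting $r\to\infty$.

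**Step 1: if $Q\in\mathcal Q$ and $J(Q)<m$, then $\mathrm{KL}(\nu\|Q)\ge\kappa$.** Put $b=J(Q)-\mu(Q)\ge0$. For $R>0$, let $\eta_R$ be the reflection of the restriction of $Q$ to $(-\infty,-R)$. Define the finite measure
$$\widetilde Q=Q+\eta_R+(b/R)\,\delta_R.$$
The function $d_r(y)=y-g_r(y)$ is non-negative on $[-r,\infty)$ and satisfies $d_r(y)+d_r(-y)\ge0$.

- If $r<R$, then $Q[d_r]\ge-b$ and $d_r(R)\ge R$, so $\widetilde Q[d_r]\ge0$.
- If $r\ge R$, then $\widetilde Q[d_r]\ge\int_{y<-R}(d_r(y)+d_r(-y))\,dQ\ge0$.

Hence $\widetilde Q/Z_R\in\mathcal P_\gamma$, where $Z_R$ is the total mass. This law has a finite $p$-th moment. As $R\to\infty$, we have $Z_R\to1$, and the mean of the law tends to $J(Q)<m$. Since $\widetilde Q\ge Q$, for large $R$ we get $\kappa\le\mathrm{KL}(\nu\|Q)+\log Z_R$, which proves the claim.

**Step 2: a Lagrange multiplier.** By Step 1, the origin lies outside the open convex set
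$$\{(u,v):u>J(Q)-m,\ v>\mathrm{KL}(\nu\|Q)-\kappa\text{ for some }Q\in\mathcal Q\}.$$
Separation gives $\lambda,\lambda'\ge0$, not both zero, with $\lambda(J(Q)-m)+\lambda'(\mathrm{KL}(\nu\|Q)-\kappa)\ge0$ on $\mathcal Q$. Taking $Q=\bar\nu$ shows $\lambda'>0$. Taking $Q=\nu$ then shows $\lambda>0$. With $S=\lambda'/\lambda$,
$$\mathrm{KL}(\nu\|Q)+(J(Q)-m)/S\ge\kappa\qquad\text{for all }Q\in\mathcal Q.$$

**Step 3: one function for all $Q$.** Let $\mathcal M$ be the set of non-increasing functions $\varphi:(0,\infty)\to[0,1]$, with the topology of pointwise convergence. This is a Helly space, so it is convex, compact and Hausdorff. It is also first countable: by monotonicity, evaluations at the rationals and at the discontinuities of $\varphi$ generate its neighbourhoods.

Put $h_\varphi(0)=0$ and, for $y\ne0$,
$$h_\varphi(y)=y\varphi(|y|)-\gamma|y|\int_0^1\big(\varphi(|y|v)-\varphi(|y|/v)\big)\,dv .$$
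The choice $\varphi=\mathbf 1_{(0,r]}$ gives $g_r$, so $J(Q)\le\sup_\varphi Q[h_\varphi]$. Also $|h_\varphi(y)|\le(1+\gamma)|y|$. By dominated convergence and first countability, the affine map $\varphi\mapsto Q[h_\varphi]$ is continuous.

We use the following case of Fan's (1953) minimax theorem. Let $\mathcal M$ be compact, Hausdorff and convex, and let $\mathcal Q$ be convex. If a real function $f(\varphi,Q)$ is continuous and concave in $\varphi$ and convex in $Q$, then $\max_\varphi\inf_Qf=\inf_Q\max_\varphi f$. Together with Step 2, this yields $h=h_\varphi$ such that
$$\mathrm{KL}(\nu\|Q)+(Q[h]-m)/S\ge\kappa\qquad\text{for all }Q\in\mathcal Q.\tag6$$

**Step 4: a positive payoff.** Taking $Q=(\nu+\delta_y)/2$ in (6) shows that $h$ is bounded below. Since $|h(y)|\le-h(-|y|)$, we have $B:=\sup|h|=-\inf h<\infty$.

For real $c<S-B$, put $e_c=1+(h-c)/S$ and $\psi(c)=\nu[1/e_c]$. Here $\inf e_c=(S-B-c)/S>0$. The function $\psi$ is continuous and tends to $0$ as $c\to-\infty$.

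Fix $\epsilon>0$. If $\psi(c)=1$ for some $c$, take this $c$ and any $y$. Otherwise $\psi<1$ everywhere, and we choose $c$ and $y$ with $e_c(y)\le\epsilon$. In either case the law
$$Q=e_c^{-1}\nu+(1-\psi(c))\delta_y$$
lies in $\mathcal Q$ and satisfies $\mathrm{KL}(\nu\|Q)\le\nu[\log e_c]$. It also satisfies $Q[e_c]\le1+\epsilon$, that is, $Q[h]\le c+S\epsilon$. Put $S'=S+m-c>m+B$. Then (6) gives
$$\kappa-\epsilon\le\nu[\log e_c]+\frac{c-m}S\le\nu\Big[\log\Big(1+\frac{h-m}{S'}\Big)\Big].\tag7$$
The last step uses $e_c=\frac{S'}S(1+\frac{h-m}{S'})$ and $\log\frac{S'}S\le\frac{m-c}S$.

**Step 5: approximation by listed bets.** For $z\in(0,1)$, the set $I_z=\{u>0:\varphi(u)>z\}$ is $(0,r(z))$ or $(0,r(z)]$. Its endpoint is finite because $u\varphi(u)\le B$. By Fubini's theorem, $h=\int_0^1h^z\,dz$, where
$$h^z(y)=y\mathbf 1\{|y|\in I_z\}-\gamma\min\big(y^2/r(z),\ r(z)\big),$$
with $h^z=0$ if $r(z)=0$.

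For an integer $k\ge1$, let $\theta=1+1/k$. Put $r_k(z)=0$ if $r(z)\notin[1/k,k]$. Otherwise round $r(z)$ to an adjacent integer power of $\theta$: weakly upward if $r(z)\in I_z$, and strictly downward if not. Then $g_{r_k(z)}\to h^z$ pointwise. By dominated convergence,
$$h^{(k)}:=\int_0^1g_{r_k(z)}\,dz\longrightarrow h\quad\text{pointwise}.$$
Each $h^{(k)}$ is a finite convex combination with rational thresholds.

A non-zero $r_k(z)$ lies in $[r(z)/\theta,\theta r(z)]$. With $u=|y|/\theta^2$, the condition $0<|y|\le r_k(z)$ therefore implies $u\in I_z$. Likewise,
$$\min\big(y^2/r_k(z),\ r_k(z)\big)\le\theta^5\min\big(u^2/r(z),\ r(z)\big).$$
So $|g_{r_k(z)}(y)|\le-\theta^5h^z(-u)$, and integration gives $\sup|h^{(k)}|\le\theta^5B$.

For large $k$, the triples $(S',h^{(k)},m)$ are thus bets with uniformly bounded log-payoffs. Their expected log-payoffs converge to the right side of (7). Finally, for fixed $k$, we can move $S'$, $m$ and the finitely many weights to nearby rationals while changing the payoff uniformly by arbitrarily little. The supremum over listed bets is therefore at least $\kappa-\epsilon$. ∎

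### D.2 Lower Bound: Proof of Theorem 5

Replace $\nu_i$ by any $Q\in\mathcal P_\gamma$ with a finite $p$-th moment and $\mu(Q)<\mu^*$. The new instance lies in $\mathcal E_p$, and arm $i$ is its unique best arm. Apply Lemma 10 and optimize over $Q$, using the last statement of Theorem 9. ∎

## E Main Theorem: Proof of Theorem 4

Given numbers $s_i>0$, choose $j(i)=(1,k_i)$ with $S_{j(i)}\in[s_i,2s_i)$. Equation (4) and Lemmas 6–8 give
$$\mathcal R_T\le a+\sum_{i\ne i^*}\Big(2s_iL+\mathbb E\sum_{t\le T}x_{t,i}\operatorname{bias}(\nu_{t,i},s_i)\Big).\tag8$$

**Adversarial Cases.** The $i$-th summand is at most $2s_iL+N_i(\Gamma\sigma_i)^{\alpha_i}s_i^{1-\alpha_i}$. Since $x_1$ is uniform, $N_i>0$. Taking $s_i=\Gamma\sigma_i(N_i/L)^{1/\alpha_i}$ proves the first bound in (i).

With common parameters, take $a=K\sigma$ and use $\sum_iN_i^{1/\alpha}\le K^{1-1/\alpha}T^{1/\alpha}$. For $T\ge K$, the second bound follows from $K\le K^{1-1/\alpha}T^{1/\alpha}$. For $T<K$, it follows from $\mathcal R_T\le2\sigma T$.

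**Stochastic Cases.** Here $\mathcal R_T=\sum_{i\ne i^*}\Delta_iN_i$. If $\operatorname{bias}(\nu_i,s_i)\le\Delta_i/2$ for all $i\ne i^*$, then (8) gives
$$\mathcal R_T\le2a+4L\sum_{i\ne i^*}s_i.$$
The choice $s_i=(2(\Gamma\sigma_i)^{\alpha_i}/\Delta_i)^{1/(\alpha_i-1)}$ proves (ii). Suitable finite $s_i$, independent of $T$, exist for all integrable laws. This proves the first claim in (iii) and shows that `betINF` is consistent on $\mathcal E_1$.

**Exact Constant.** Let $\mu^*>0$ and $\mathcal K_i=\mathcal K(\nu_i,\mu^*)$. By Lemma 8, some bet has value above $\mu^*$ under $\nu_i$. Hence $0<\mathcal K_i\le\log2$ by Theorem 9. Applying Theorem 5 to `betINF` with $p=1$ gives
$$\liminf_{T\to\infty}\frac{N_i}{\log T}\ge\frac1{\mathcal K_i}\qquad\text{for all }i\ne i^*.\tag9$$

Choose any listed bet for each $i\ne i^*$, and let $j(i)$ be its account with $k=0$. Write $S_i$ for its scale and $\kappa_i=(G_{j(i)}(\nu_i)-\mu^*)/S_i$. The price term and the wealth terms in (4) add up to $\sum_{i\ne i^*}S_i\kappa_iN_i$. By Lemmas 6 and 7,
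$$\limsup_{T\to\infty}\sum_{i\ne i^*}S_i\Big(\frac{\kappa_iN_i}{\log T}-1\Big)\le0.\tag{10}$$

Fix one arm $i'\ne i^*$ and a listed bet for it with $\kappa_{i'}>0$. Given $\epsilon\in(0,1/2)$, use Theorem 9 to choose bets with $\kappa_i\ge(1-\epsilon)\mathcal K_i$ for all the other sub-optimal arms. Every bet satisfies $G_\beta(\nu_i)\le\nu_i[h]\le a_i$. So $S_i\kappa_i\le a_i$, and $S_i\le2a_i/\mathcal K_i$ uniformly in $\epsilon$.

By (9), each of these other summands in (10) has lower limit at least $-2\epsilon a_i/\mathcal K_i$. Therefore
$$\limsup_{T\to\infty}S_{i'}\Big(\frac{\kappa_{i'}N_{i'}}{\log T}-1\Big)\le2\epsilon\sum_{i\ne i^*}\frac{a_i}{\mathcal K_i}.$$
The left side does not depend on $\epsilon$, so $\limsup_TN_{i'}/\log T\le1/\kappa_{i'}$. By Theorem 9, we may take $\kappa_{i'}$ arbitrarily close to $\mathcal K_{i'}$. Together with (9), this gives $N_{i'}/\log T\to1/\mathcal K_{i'}$. Multiplying by $\Delta_{i'}$ and summing over $i'\ne i^*$ proves (iii). ∎
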